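# Polynomial turnpikes of subanalytic port-Hamiltonian descriptor systems via a Łojasiewicz inequality along trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal energy supply is studied for nonlinear port-Hamiltonian descriptor systems with real analytic or subanalytic data, without rank or index conditions. A Łojasiewicz inequality along bounded trajectories is proved: if a continuous subanalytic quantity cannot stay positive along a relaxed motion without dissipation, then its mean is bounded by a power of the mean dissipation. For compact state and input sets and, in particular, for constant or invertible leading matrices, strict dissipativity is deduced with respect to a possibly singular subset of the zero-dissipation set. Trajectories of bounded loss spend a time of at most $C\varepsilon^{-\alpha}$ at distance greater than $\varepsilon$ from this subset. Under a quantitative controllability assumption, a pointwise polynomial turnpike estimate follows. Exponential estimates are shown to fail for asymptotically lossless transfers that increase a subanalytic $C^1$ function which lossless motions cannot increase.

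## 1 Introduction

Over a long horizon, solutions of optimal control problems tend to stay near a fixed set, the *turnpike*. For a given problem, one wants to know which set this is and how closely it is approached. Near a nondegenerate optimal steady state, the approach is exponential [21, 22]. Strict dissipativity gives a bound on the time spent away from a point [5] or a manifold [4]. Algebraic rates have been established for problems with a drifting component [20] and for a class of infinite-dimensional linear oscillators [24].

We study these questions for *port-Hamiltonian* (pH) descriptor systems [15] and the objective of minimal energy supply. With both end points fixed, this amounts to minimizing the integral of the dissipation rate $D(x)\ge0$. The problem is singular, and $D$ typically vanishes on a large set $\mathcal M$. Linear systems have subspace turnpikes [18, 6], and a manifold turnpike for thermodynamic systems is obtained in [14]. For nonlinear descriptor systems, Karsai [9] derives a turnpike property with respect to $\mathcal M$ from a constant rank condition. He notes that, for analytic data, the classical inequality $\operatorname{dist}(x,\mathcal M)^\alpha\le C D(x)$ of Łojasiewicz can replace this condition, and he asks for stronger turnpike properties, such as exponential ones.

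An estimate of $\operatorname{dist}(x,\mathcal M)$ by $D(x)$ ignores the dynamics. At many points of $\mathcal M$, no input keeps the state in $\mathcal M$, so the actual turnpike is smaller. For the rigid body in Example 22, $\mathcal M$ is a plane and the turnpike is a pair of crossing lines. The usual way to find such a set is to differentiate the equations of $\mathcal M$ repeatedly. This needs constant ranks at every stage, and a measurable input cannot be differentiated once it appears.

Our main result, Theorem 8, is a Łojasiewicz inequality that includes the dynamics. It applies to continuous subanalytic data on a compact set of states and inputs. If a function $q$ cannot stay positive along any relaxed motion with $D=0$, then all trajectories with $T\ge1$ satisfy
$$\frac1T\int_0^T q\,\mathrm dt\le C\Big(\frac1T\int_0^T D\,\mathrm dt\Big)^{\gamma}$$
with a fixed $\gamma>0$. The inputs are only measurable, and no rank, index or controllability condition is imposed.

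We apply this to subanalytic pH systems with a compact input set and trajectories in a compact set. The leading matrix may be constant, invertible, or the Jacobian of a subanalytic map.

- The motions without dissipation determine a subanalytic set $\mathcal N\subseteq\mathcal M$, which is found in $n+1$ steps. The system is strictly dissipative with respect to $\mathcal N$, with a storage function arbitrarily close to the Hamiltonian (Theorem 14).
- If the end points can be connected through a steady state in $\mathcal M$, then optimal trajectories spend a time of at most $C\varepsilon^{-\alpha}$ at distance greater than $\varepsilon$ from $\mathcal N$ (Theorem 15).
- Under a quantitative controllability assumption, the differential variables satisfy a pointwise polynomial turnpike estimate (Theorem 18).
- Increasing a subanalytic $C^1$ function that lossless motions cannot increase dissipates at least a power of $1/T$. If the loss of such a transfer tends to zero, then there is no exponential turnpike, even with respect to $\mathcal M$ (Theorem 20).

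Theorem 21 gives a weaker estimate for arbitrary leading matrices and unbounded convex input sets. We do not determine the best exponents. As in [9], the existence of optimal controls is assumed where they are mentioned.

Several ingredients have predecessors. The construction of $\mathcal N$ is a singular version of the zero dynamics algorithm [8] and of the geometric reduction of differential-algebraic equations [16]. Sussmann [19] and Gauthier and Kupka [7] use subanalytic stratifications to compare measurable inputs with regular ones, with qualitative conclusions. Adding a hierarchy of small corrections to an energy is the idea behind Matrosov-type theorems [11, 12] and hypocoercivity [23], where suitable auxiliary functions or commutator conditions are assumed. The quantitative results closest to Theorem 8 that we know are the Landau–Kolmogorov inequalities and Marbach's inequalities for products of derivatives [13]. They give explicit exponents for particular integrands along a chain of integrators. The Łojasiewicz–Simon inequality in [17] is of a different kind, since it concerns the gradient of a regularized cost functional.

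Section 2 states the problem. Section 3 collects facts on subanalytic sets and describes the reduction procedure. Section 4 contains the main inequality and the construction of storage functions, and Section 5 applies both to pH systems. Examples are given in Section 6, and Section 7 closes with open questions.

#### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\lambda$ for the Lebesgue measure, and $e'(x)$ for the Jacobian of a map $e$. The closure, interior and convex hull of $Z$ are $\overline Z$, $Z^\circ$ and $\operatorname{conv}Z$. We set $\operatorname{dist}(z,\emptyset):=1$ and $\dim\emptyset:=-1$. Time intervals are compact and have positive length. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the trajectory or the horizon.

## 2 Preliminaries and problem setting

As in [15, 9], we consider systems of the form
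$$E(x)\dot x=F(x,u):=(J(x)-R(x))\eta(x)+B(x)u,\qquad y=B(x)^{\mathsf T}\eta(x),\tag{pH}$$
with state $x\in\mathbb R^n$ and input $u\in U\subseteq\mathbb R^m$. The coefficients are continuous, $J=-J^{\mathsf T}$ and $R=R^{\mathsf T}\succeq0$. The Hamiltonian $\mathcal H\in C^1(\mathbb R^n)$ satisfies $\nabla\mathcal H=E^{\mathsf T}\eta$. A *trajectory* is an absolutely continuous curve $x$ that solves (pH) almost everywhere for an integrable input with values in $U$.

The dissipation rate, its zero set and the *loss* of a trajectory on $[0,T]$ are
$$D:=\eta^{\mathsf T}R\eta,\qquad \mathcal M:=\{x\mid D(x)=0\},\qquad \mathcal L(x):=\int_0^TD(x)\,\mathrm dt .$$
Multiplying (pH) by $\eta^{\mathsf T}$ gives the power balance
$$\frac{\mathrm d}{\mathrm dt}\mathcal H(x)=y^{\mathsf T}u-D(x).\tag{1}$$
For fixed states $x_0$ and $x_{\mathrm f}$, the problem of minimal energy supply is
$$\min\int_0^Ty^{\mathsf T}u\,\mathrm dt\quad\text{subject to (pH)},\quad x(0)=x_0,\quad x(T)=x_{\mathrm f}.\tag{OCP}$$
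By (1), the cost equals $\mathcal H(x_{\mathrm f})-\mathcal H(x_0)+\mathcal L(x)$. Hence an optimal trajectory minimizes the loss, and so does each of its pieces between its own end points.

## 3 Subanalytic sets and the reduction of differential inclusions

The aim of this section is Proposition 5, which determines where a differential inclusion has solutions.

**Definition 1 (tame sets and maps).** A subset of $\mathbb R^d$ is *tame* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. A map or set-valued map is *tame* if its graph is. A map on $\mathbb R^n$ is *locally tame* if its restriction to every closed ball is tame.

Semialgebraic maps are tame, and real analytic maps are locally tame. We use the following standard facts, see [3] and [1].

**Proposition 2.** Let $p\ge1$ be an integer and let $Z\ne\emptyset$ be tame.

1. Sets defined from tame sets by first-order formulas are tame. A tame set-valued map with nonempty values has a tame selection.
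2. If $f$ is a tame map on $Z$, then there is a tame, dense, relatively open set $S\subseteq Z$ near each point of which $Z$ is a $C^p$ submanifold and $f$ is of class $C^p$.
3. If a tame set $Y\subseteq Z$ has empty interior relative to $Z$, then so does $\overline Y\cap Z$, and $\dim Y<\dim Z$.
4. If $Z$ is compact and $f_1,f_2\colon Z\to\mathbb R$ are continuous and tame with $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, then $|f_2|^\beta\le C|f_1|$ for some integer $\beta\ge1$.
5. A positive, nondecreasing, tame function of $\varepsilon\in(0,1]$ is bounded from below by $c\varepsilon^\beta$ for some $\beta\ge1$.
6. Every closed tame set is the zero set of a nonnegative tame function in $C^p(\mathbb R^d)$.
7. The set $Z$ has finitely many connected components. If $Z$ is compact, then any two points of a component are joined within it by a path of uniformly bounded length.

By Carathéodory's theorem and (1) of this proposition, taking convex hulls preserves tameness. At singular points, we replace the tangent space by the following cone.

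**Definition 3 (paratingent cone, arcs).** The *paratingent cone* of $Z\subseteq\mathbb R^d$ at $z\in Z$ is
$$P_zZ:=\Big\{\lim_{i\to\infty}\frac{b_i-a_i}{h_i}\ \Big|\ a_i,b_i\in Z,\ a_i\to z,\ b_i\to z,\ h_i>0\Big\}.$$
An *arc* of a set-valued map $\Lambda$ is a $C^1$ curve on an interval with $\dot z(t)\in\Lambda(z(t))$ for all $t$. Constant curves are allowed.

If $Z$ is a $C^1$ submanifold near $z$, then $P_zZ$ is its tangent space. If $Z$ is tame, then so is the map $z\mapsto P_zZ$.

**Lemma 4.** Let $Z$ and $\Lambda$ be tame, and let $O\subseteq Z$ be tame and relatively open. If $\Lambda(z)\cap P_zZ\ne\emptyset$ for all $z\in O$, then the arcs of $\Lambda$ contained in $O$ cover a dense subset of $O$.

*Proof.* Choose a tame selection $v(z)\in\Lambda(z)\cap P_zZ$ on $O$. By Proposition 2(2), on a dense open subset of $O$ the set $Z$ is locally a $C^2$ manifold and $v$ is a $C^1$ tangent vector field. Its local integral curves are arcs. ∎

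**Proposition 5 (reduction).** Let $Z_0\subseteq\mathbb R^d$ be compact and tame, let $\Lambda$ be a tame set-valued map from $Z_0$ to $\mathbb R^d$, and define
$$Z_{j+1}:=\overline{\{z\in Z_j\mid\Lambda(z)\cap P_zZ_j\ne\emptyset\}}.\tag{2}$$
Then $Z_{d+1}$ is the closure of the union of all arcs of $\Lambda$ in $Z_0$. It contains every absolutely continuous curve in $Z_0$ with $\dot z\in\Lambda(z)$ almost everywhere.

*Proof.* Let $Y_j$ be the set under the closure in (2). If an absolutely continuous solution lies in $Z_j$, then $\dot z(t)\in P_{z(t)}Z_j$, and thus $z(t)\in Y_j$, for almost all $t$. By continuity it lies in $Z_{j+1}$. Hence $Z_{d+1}$ contains all such solutions, and in particular all arcs.

Let $O_j$ be the interior of $Y_j$ relative to $Z_j$. By Lemma 4, $\overline{O_j}$ lies in the closure of the union of all arcs. It therefore suffices to show that
$$X_j:=Z_j\setminus\bigcup_{i<j}\overline{O_i}$$
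is empty for $j=d+1$. Since $Z_{j+1}=\overline{O_j}\cup\overline{Y_j\setminus O_j}$, we have $X_{j+1}\subseteq X_j\cap\overline{Y_j\setminus O_j}$. By Proposition 2(3), the set $\overline{Y_j\setminus O_j}$ has empty interior in $Z_j$. As $X_j$ is open in $Z_j$, the set $X_{j+1}$ has empty interior in $X_j$. Thus $\dim X_{j+1}<\dim X_j$ as long as $X_j\ne\emptyset$, and $\dim X_0\le d$. ∎

**Remark 6.** Since $P_zZ$ is a cone, the sets $Z_j$ do not change if $\Lambda(z)$ is replaced by the set of its positive multiples. For semialgebraic data with algebraic coefficients, each step of (2) can be carried out by quantifier elimination.

## 4 A Łojasiewicz inequality along trajectories and strict dissipativity

In this section, $W$ is a compact tame set, and the maps $e,g\colon W\to\mathbb R^d$ and $D\colon W\to[0,\infty)$ are continuous and tame. A *motion* on an interval $I$ consists of a measurable $w\colon I\to W$ and an absolutely continuous $z\colon I\to\mathbb R^d$ with
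$$z=e(w),\qquad\dot z=g(w)\qquad\text{almost everywhere.}\tag{3}$$
The variable $w$ will later collect state and input, and $z$ will be the differential part of the state. We fix $L\ge1$ with $\|g\|\le L$, so that $z$ is $L$-Lipschitz.

**Definition 7 (lossless arcs).** A *lossless arc* is an arc of
$$\Gamma(z):=\operatorname{conv}\{g(w)\mid w\in W,\ e(w)=z,\ D(w)=0\}.$$
The closure of the union of all lossless arcs is denoted by $N$. For $q\colon W\to\mathbb R$, let
$$\Gamma_q(z):=\operatorname{conv}\{(g(w),q(w))\mid w\in W,\ e(w)=z,\ D(w)=0\}.$$
We say that $q$ is *positive along* a lossless arc $z$ if for every $t$ there is $s>0$ with $(\dot z(t),s)\in\Gamma_q(z(t))$.

The convex hulls account for fast switching of $w$. By Proposition 5, the set $N$ is compact and tame. We can now state the main result.

**Theorem 8 (Łojasiewicz inequality along trajectories).** Let $q\colon W\to\mathbb R$ be continuous and tame, and suppose that there is no lossless arc along which $q$ is positive. Then there are $C>0$ and $\gamma\in(0,1]$ such that every motion on an interval $I$ of length at most one satisfies
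$$\int_Iq(w)\,\mathrm dt\le C\Big(\int_ID(w)\,\mathrm dt\Big)^\gamma,\tag{4}$$
and every motion on $[0,T]$ with $T\ge1$ satisfies
$$\int_0^Tq(w)\,\mathrm dt\le C\,T^{1-\gamma}\Big(\int_0^TD(w)\,\mathrm dt\Big)^\gamma.\tag{5}$$

*Proof.* We may assume $|q|\le1$. Define the sets $Z_j$ by (2), with
$$Z_0:=e(W),\qquad\Lambda(z):=\{v\mid(v,s)\in\Gamma_q(z)\text{ for some }s>0\}.$$
By hypothesis $\Lambda$ has no arcs, so $Z_{d+1}=\emptyset$ by Proposition 5. We will show that a motion violating (4) must, on shorter and shorter intervals, keep away from $Z_d,Z_{d-1},\dots,Z_0$. The last of these is impossible.

*Step 1: an estimate for chords of $Z_j$.* Fix $j\in\{0,\dots,d\}$. For $a\in\mathbb R^d$ and $\rho>0$, let
$$G(a,\rho):=\operatorname{conv}\{(g(w),q(w),D(w))\mid w\in W,\ \|e(w)-a\|\le\rho\}.$$
Call $(\varepsilon,\rho)\in(0,1]^2$ *attained* if there are $a,b\in Z_j$, $h\in(0,\rho]$ and $(v,s,r)\in G(a,\rho)$ with
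$$\operatorname{dist}(a,Z_{j+1})\ge\varepsilon,\qquad s\ge\varepsilon,\qquad r\le\rho,\qquad\|b-a-hv\|\le\rho h.\tag{6}$$

For fixed $\varepsilon$, this fails when $\rho$ is small. Otherwise take such data for a sequence $\rho_i\to0$. After passing to a subsequence, $a_i$ and $b_i$ converge to a common point $a\in Z_j\setminus Z_{j+1}$, and $(v_i,s_i)\to(v,s)$ with $v\in P_aZ_j$ and $s\ge\varepsilon$. Write $(v_i,s_i,r_i)$ as a convex combination of $d+3$ values of $(g,q,D)$, and pass to the limit in the weights and the points. All limit points $w$ satisfy $e(w)=a$. Since $r_i\to0$ and $D\ge0$, those with positive weight also satisfy $D(w)=0$. Hence $(v,s)\in\Gamma_q(a)$, so $v\in\Lambda(a)\cap P_aZ_j$. This gives the contradiction $a\in Z_{j+1}$.

An attained pair remains attained when $\varepsilon$ decreases or $\rho$ increases. The supremum of all $\rho$ for which $(\varepsilon,\rho)$ is not attained is therefore a positive, nondecreasing, tame function of $\varepsilon$. By Proposition 2(5), there are $c_0\in(0,1]$ and $\beta_0\ge1$, which we take independent of $j$, such that
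$$(\varepsilon,c_0\varepsilon^{\beta_0})\text{ is not attained for any }\varepsilon\in(0,1].\tag{7}$$

*Step 2: passing from $Z_{j+1}$ to $Z_j$.* Fix a motion on $I$. For $\varepsilon\in(0,1]$, let $\mathsf P_j(\varepsilon)$ be the statement that there is an interval $I'\subseteq I$ with
$$\int_{I'}q(w)\,\mathrm dt\ge\varepsilon\qquad\text{and}\qquad\operatorname{dist}(z(t),Z_j)\ge\varepsilon\quad\text{for all }t\in I'.$$
Set
$$\rho:=c_0(\varepsilon/3)^{\beta_0},\qquad\varepsilon':=\frac{\rho^2\varepsilon}{24L}=c_1\varepsilon^{\beta},$$
where $\beta:=2\beta_0+1$ and $c_1\in(0,1)$ is a constant. We claim that
$$\mathsf P_{j+1}(\varepsilon)\ \text{ and }\ \int_ID(w)\,\mathrm dt\le\varepsilon'\qquad\Longrightarrow\qquad\mathsf P_j(\varepsilon').\tag{8}$$

Let $I'$ be as in $\mathsf P_{j+1}(\varepsilon)$. Its length lies in $[\varepsilon,1]$, because $|q|\le1$. Since $\rho\le\varepsilon$, we can divide $I'$ into intervals of a common length $\ell$ with $\rho/(4L)\le\ell\le\rho/(2L)$. On one of them, say $I''$, the integral of $q$ is at least $\varepsilon\ell$. Note that
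$$\varepsilon'\le\rho\varepsilon\ell/6.\tag{9}$$
If $\operatorname{dist}(z,Z_j)>\varepsilon'$ throughout $I''$, then $\mathsf P_j(\varepsilon')$ holds. Otherwise, let $t_1\le t_2$ be the first and the last time in $I''$ at which $\operatorname{dist}(z,Z_j)\le\varepsilon'$.

Suppose that $\int_{t_1}^{t_2}q(w)\,\mathrm dt\ge\varepsilon\ell/3$. Then $h:=t_2-t_1$ satisfies $\varepsilon\ell/3\le h\le\ell\le\rho$. Choose $a,b\in Z_j$ within distance $\varepsilon'$ of $z(t_1)$ and $z(t_2)$, and let $(v,s,r)$ be the mean of $(g,q,D)(w)$ over $[t_1,t_2]$. On this interval $\|z-a\|\le L\ell+\varepsilon'\le\rho$, so $(v,s,r)\in G(a,\rho)$. Moreover,
$$\operatorname{dist}(a,Z_{j+1})\ge\varepsilon-\varepsilon'\ge\frac\varepsilon3,\qquad s\ge\frac{\varepsilon\ell}{3h}\ge\frac\varepsilon3 .$$
By (9) and $hv=z(t_2)-z(t_1)$, we also have
$$r\le\frac{\varepsilon'}h\le\rho,\qquad\|b-a-hv\|\le2\varepsilon'\le\rho h.$$
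Thus $(\varepsilon/3,\rho)$ is attained, contrary to (7).

It follows that one of the two parts of $I''$ before $t_1$ and after $t_2$ carries an integral of $q$ of at least $\varepsilon\ell/3\ge\varepsilon'$. On that part $\operatorname{dist}(z,Z_j)\ge\varepsilon'$. This proves (8).

*Step 3: iteration.* If $\int_Iq(w)\,\mathrm dt\le0$, there is nothing to prove. Otherwise set
$$\varepsilon_{d+1}:=\int_Iq(w)\,\mathrm dt\in(0,1],\qquad\varepsilon_j:=c_1\varepsilon_{j+1}^\beta\quad(j=d,\dots,0).$$
Since $Z_{d+1}=\emptyset$, the statement $\mathsf P_{d+1}(\varepsilon_{d+1})$ holds. The number $\varepsilon_0$ is the smallest of the $\varepsilon_j$. If $\int_ID(w)\,\mathrm dt\le\varepsilon_0$, then (8) yields $\mathsf P_0(\varepsilon_0)$. This is impossible, because $z$ takes values in $Z_0$. Hence
$$\int_ID(w)\,\mathrm dt>\varepsilon_0=c\Big(\int_Iq(w)\,\mathrm dt\Big)^{\beta^{d+1}},$$
which is (4) with $\gamma=\beta^{-(d+1)}$. For (5), divide $[0,T]$ into $\lceil T\rceil\le2T$ equal intervals, apply (4) to each, and use Hölder's inequality. ∎

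**Corollary 9.** There are $C>0$ and an integer $\alpha\ge1$ such that every motion on $[0,T]$ with $T\ge1$ satisfies
$$\max_{t\in I}\operatorname{dist}(z(t),N)^\alpha\le C\int_ID(w)\,\mathrm dt\tag{10}$$
on each interval $I\subseteq[0,T]$ of length one, and
$$\int_0^T\operatorname{dist}(z,N)^\alpha\,\mathrm dt\le C\int_0^TD(w)\,\mathrm dt.\tag{11}$$

*Proof.* Theorem 8 applies to $q(w):=\operatorname{dist}(e(w),N)$, since lossless arcs lie in $N$. Let $r$ be the maximum of $\operatorname{dist}(z,N)$ on $I$. The distance is at least $r/2$ on a subinterval of length $\min\{1/2,r/(2L)\}$. Since $r$ is bounded, this gives $\int_Iq(w)\,\mathrm dt\ge cr^2$. Thus (10) holds for any integer $\alpha\ge2/\gamma$. Covering $[0,T]$ by unit intervals, with almost every point covered at most twice, gives (11). ∎

**Remark 10.** For $e=\mathrm{id}$ and $g=0$, Theorem 8 is the classical inequality of Łojasiewicz. For a chain of integrators with $D=|z_1|$, estimate (10) is of Landau–Kolmogorov type.

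If the sets defining $\Gamma_q$ are already convex, then the hypothesis of Theorem 8 is also necessary for (4). Indeed, by measurable selection, a lossless arc along which $q$ is positive is then a motion with $\int q>0=\int D$.

For semialgebraic data, the function in Step 1 is defined by a formula of bounded complexity. Its graph therefore lies on a plane algebraic curve of bounded degree, and this degree bounds $\beta_0$. Hence $\gamma$ can be chosen to depend only on the dimensions and on the number and degrees of the polynomials describing the data.

For dissipativity, we need a counterpart of (11) that holds at each instant, up to a total derivative. The next lemma supplies the functions from which this derivative is built.

**Lemma 11.** Let $p\ge1$, and let $Z$ be compact and tame with $N\subsetneq Z\subseteq e(D^{-1}(0))$. Then there are a compact tame set $Z'$ with
$$N\subseteq Z'\subseteq Z,\qquad\dim(Z'\setminus N)<\dim(Z\setminus N),$$
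and a tame function $h\in C^p(\mathbb R^d)$ that vanishes on $Z$ and satisfies $\nabla h(z)^{\mathsf T}v>0$ for all $z\in Z\setminus Z'$ and $v\in\Gamma(z)$.

*Proof.* The set $Z\setminus N$ is open in $Z$ and contains no lossless arc. By Lemma 4, the set of its points with $\Gamma(z)\cap P_zZ\ne\emptyset$ has empty relative interior. By Proposition 2(2) and (3), there is a tame, dense, open subset $S$ of $Z\setminus N$ that is locally a $C^{p+1}$ submanifold and satisfies $\Gamma(a)\cap T_aS=\emptyset$ for all $a\in S$.

The orthogonal projection of $\Gamma(a)$ onto $(T_aS)^\perp$ is nonempty, compact and convex, and it does not contain zero. Its element $\nu(a)$ of least norm therefore satisfies
$$\nu(a)^{\mathsf T}v\ge\|\nu(a)\|^2>0\qquad\text{for all }v\in\Gamma(a).$$
The map $\nu$ is tame. After replacing $S$ by a dense open tame subset, it is of class $C^p$. The set $Z':=Z\setminus S$ has the required properties by Proposition 2(3).

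Let $O$ be the set of points at distance less than one from $Z$ that have a neighborhood on which the nearest point $\pi(z)$ in $Z$ is unique, belongs to $S$, and is a $C^p$ function of $z$. This set is open, bounded and tame. The projection onto a $C^{p+1}$ submanifold is well defined and of class $C^p$ near the submanifold [10], so $O\cap Z=S$. The function
$$h_0(z):=\nu(\pi(z))^{\mathsf T}(z-\pi(z))$$
is of class $C^p$ on $O$. On $S$, it vanishes and has gradient $\nu$.

Choose a tame $C^p$ function $\chi\ge0$ with zero set $\mathbb R^d\setminus O$. Let $f$ be a partial derivative of $h_0$ of order at most $p$, including order zero. Then $\chi/(1+|f|)$ extends continuously by zero to $\overline O$ and has the same zeros there as $\chi$. By Proposition 2(4), $|f|$ is bounded by a constant times a negative power of $\chi$. For large $M$, all derivatives of $\chi^Mh_0$ up to order $p$ are thus bounded by $C\chi^2$. The extension $h$ of $\chi^Mh_0$ by zero is therefore of class $C^p$. It vanishes on $Z$, and $\nabla h=\chi^M\nu$ on $S$. ∎

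For $\phi\in C^1(\mathbb R^d)$, we write $\dot\phi(w):=\nabla\phi(e(w))^{\mathsf T}g(w)$. This is the derivative of $\phi(z)$ along motions.

**Theorem 12 (strictness up to a total derivative).** For every $p\ge1$, there are a tame function $\phi\in C^p(\mathbb R^d)$, a constant $c>0$ and an integer $\alpha\ge1$ such that
$$D(w)+\dot\phi(w)\ge c\operatorname{dist}(e(w),N)^\alpha\qquad\text{for all }w\in W.$$

*Proof.* Consider pairs of a tame $C^p$ function $\phi$ and a compact tame set $Z$ with $N\subseteq Z\subseteq e(D^{-1}(0))$ such that
$$\tilde D:=D+\dot\phi\ge0,\qquad\tilde D(w)=0\ \Longrightarrow\ D(w)=0\text{ and }e(w)\in Z.\tag{12}$$
One such pair is $\phi=0$ and $Z=e(D^{-1}(0))$. If $Z=N$, the theorem follows from Proposition 2(4). Otherwise we construct a new pair that has the set $Z'$ from Lemma 11 in place of $Z$. Since the dimension of $Z\setminus N$ drops, at most $d+1$ such steps are needed.

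Let $h$ be as in Lemma 11, and let $\sigma\ge0$ be a tame $C^p$ function with zero set $Z'$. We regard $h$ and $\sigma$ as functions on $W$ by composing with $e$. On $W_0:=\tilde D^{-1}(0)$, we have $e(w)\in Z$ and $g(w)\in\Gamma(e(w))$. Hence $h=0$ on $W_0$, and $\dot h>0$ at all points of $W_0$ with $\sigma>0$. By Proposition 2(4), there are an integer $a\ge1$ and $c_2>0$ with $\sigma\dot h\ge2c_2\sigma^a$ on $W_0$.

The functions $\max\{2c_2\sigma^a-\sigma\dot h,0\}$ and $|h\dot\sigma|$ thus vanish on $W_0$. Applying Proposition 2(4) on $W$, we find $b>0$ and $C_2>0$ such that both are bounded by $C_2\tilde D^b$. Fix an integer $M\ge2$ with $(M-1)b/a+b\ge1$, and set $\psi:=\sigma^Mh$ and $C_3:=(M+1)C_2$. Then
$$\dot\psi=\sigma^{M-1}\big(\sigma\dot h+Mh\dot\sigma\big)\ge\sigma^{M-1}\big(2c_2\sigma^a-C_3\tilde D^b\big).$$
Where $C_3\tilde D^b\le c_2\sigma^a$, the right-hand side is at least $c_2\sigma^{M-1+a}$. Elsewhere $\sigma\le C\tilde D^{b/a}$. By the choice of $M$ and the boundedness of $\tilde D$, this gives $C_3\sigma^{M-1}\tilde D^b\le C_4\tilde D$ for some $C_4>0$. In both cases,
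$$\dot\psi\ge c_2\sigma^{M-1+a}-C_4\tilde D.$$
Consequently,
$$\tilde D+\frac{\dot\psi}{2C_4}\ge\frac12\tilde D+\frac{c_2}{2C_4}\,\sigma^{M-1+a},$$
so the function $\phi+\psi/(2C_4)$ and the set $Z'$ satisfy (12). ∎

## 5 Application to port-Hamiltonian systems

We return to (pH) and fix a compact tame set $K\subseteq\mathbb R^n$, for instance a large ball.

**Assumption 13.**

- **(A1)** The maps $E,J,R,\eta,B$ are locally tame, and $U$ is compact and tame.
- **(A2)** There are locally tame maps $e\in C^1(\mathbb R^n,\mathbb R^n)$ and $A\in C(\mathbb R^n,\mathbb R^{n\times n})$ such that $A(x)$ is invertible and $e'(x)=A(x)E(x)$ for all $x$.

Assumption (A2) holds with $e(x)=Ex$ for every constant matrix $E$, regardless of its rank and of the index of the system. It holds with $e=\mathrm{id}$ if $E(x)$ is invertible, and we always make this choice in that case. It also holds if $E$ is the Jacobian of a locally tame map.

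We apply Section 4 with $d=n$, $w=(x,u)$, the maps $e(x)$ and $D(x)$, and
$$W:=\overline{\{(x,u)\in K\times U\mid F(x,u)\in\operatorname{ran}E(x)\}},\qquad g(x,u):=A(x)F(x,u).$$
Every trajectory in $K$ gives a motion with $z=e(x)$. By Proposition 5, the set $N$ is obtained from $e(W)$ in $n+1$ steps. We define the *lossless set*
$$\mathcal N:=\{x\in\mathcal M\mid e(x)\in N\text{ and }(x,u)\in W\text{ for some }u\}.$$
It is compact and tame. If $E$ is invertible, then $\mathcal N=N$. If in addition $U$ is convex, this is the closure of the union of all trajectories in $K$ with zero loss.

By Proposition 2(4), for every integer $\alpha_0\ge1$ there is $\alpha$ with
$$\operatorname{dist}(x,\mathcal N)^\alpha\le C\big(D(x)+\operatorname{dist}(e(x),N)^{\alpha_0}\big)\qquad\text{for all }(x,u)\in W.\tag{13}$$

**Theorem 14 (dissipativity with respect to the lossless set).** Let Assumption 13 hold and let $p\ge1$. There are a tame function $\phi\in C^p(\mathbb R^n)$ and constants $c,\alpha>0$ with the following property. For every $\theta\in(0,\frac12]$, the function $\mathcal S:=\mathcal H-\theta\,\phi\circ e$ satisfies
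$$\mathcal S(x(T))-\mathcal S(x(0))\le\int_0^T\Big(y^{\mathsf T}u-c\,\theta\operatorname{dist}(x,\mathcal N)^\alpha\Big)\mathrm dt$$
for all $T>0$ and all trajectories in $K$.

*Proof.* Take $\phi$ from Theorem 12, and call the exponent there $\alpha_0$. By (1) and $1-\theta\ge\theta$,
$$\frac{\mathrm d}{\mathrm dt}\mathcal S(x)=y^{\mathsf T}u-(1-\theta)D-\theta(D+\dot\phi)\le y^{\mathsf T}u-\theta\big(D+c\operatorname{dist}(e(x),N)^{\alpha_0}\big).$$
Now use (13) and integrate. ∎

Adding a constant makes $\mathcal S$ nonnegative on $K$. We next obtain the turnpike property, with a polynomial dependence on the tolerance.

**Theorem 15 (polynomial turnpike).** Under Assumption 13, there are $C,\alpha>0$ such that every trajectory in $K$ with $T\ge1$ satisfies
$$\int_0^T\operatorname{dist}(x,\mathcal N)^\alpha\,\mathrm dt\le C\,\mathcal L(x).\tag{14}$$
Assume in addition:

- **(A3)** There are $\bar x\in\mathcal M$ and $\bar u\in U$ with $F(\bar x,\bar u)=0$, a trajectory from $x_0$ to $\bar x$, and a trajectory from $\bar x$ to $x_{\mathrm f}$.
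- **(A4)** The optimal trajectories of (OCP) remain in $K$.

Then the optimal loss is bounded independently of $T$, and every optimal trajectory satisfies
$$\lambda\big(\{t\in[0,T]\mid\operatorname{dist}(x^*(t),\mathcal N)>\varepsilon\}\big)\le C\varepsilon^{-\alpha}\qquad\text{for all }T>0\text{ and }\varepsilon>0.\tag{15}$$

*Proof.* Estimate (14) follows from (11) and (13). Let $T_0$ be the total duration of the two trajectories in (A3). For $T\ge T_0$, we join them by resting at $\bar x$, which causes no loss. For $T<T_0$, we have $\mathcal L(x^*)\le T_0\max_KD$. Thus $\mathcal L(x^*)$ is bounded. Hence $\int_0^T\operatorname{dist}(x^*,\mathcal N)^\alpha\,\mathrm dt$ is bounded, by (14) for $T\ge1$ and by the compactness of $K$ for $T<1$. Markov's inequality gives (15). ∎

**Remark 16.** The controllability hypothesis in [9] asks only that $\mathcal M$ can be reached and left, and the argument there treats the time spent on $\mathcal M$ as free of cost. By (14), a trajectory in $K$ can wait without loss only inside $\mathcal N$. This is why (A3) names a steady state. If $E$ is invertible and $0\in U$, every critical point of $\mathcal H$ is such a steady state.

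Optimality enters (15) only through the bound on the loss. The estimate therefore also holds for trajectories in $K$ whose cost is within a fixed constant of the infimum, whether or not the infimum is attained.

**Remark 17.** For semialgebraic data with invertible $E$, the set $K$ can be dropped if infinity is added to the turnpike. Let $\varsigma\colon\mathbb R^n\to\mathbb S^n$ be the inverse stereographic projection, and let $\mu(x):=(1+\|x\|^2)^{-k}$. For large $k$, the maps $\mu\,\varsigma'E^{-1}F$ and $\mu D$ extend continuously by zero to $\mathbb S^n\times U$. Away from the pole, the lossless arcs of this system are reparametrized lossless arcs of (pH). Let $d_\infty$ be the chordal distance to the union of $\{\infty\}$ and all lossless arcs. Theorem 12 and $\mu\le1$ give
$$D(x)+\frac{\mathrm d}{\mathrm dt}\phi(\varsigma(x))\ge c\,d_\infty(x)^\alpha .$$
Since $\phi$ is bounded on $\mathbb S^n$, every trajectory satisfies $\int_0^Td_\infty(x)^\alpha\,\mathrm dt\le C(1+\mathcal L(x))$.

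Estimate (15) does not locate the exceptional times. This can be done if transfers near the turnpike are cheap.

**Theorem 18 (pointwise polynomial turnpike).** In addition to (A1)–(A4), assume:

- **(A5)** There are $C,\kappa,\delta,\tau_0>0$ with the following property. Let $\rho\in[0,\delta]$ and $\tau\ge\tau_0$. Let $a$ and $b$ lie on trajectories in $K$, with $e(a)$ and $e(b)$ within distance $\rho$ of the same connected component of $N$. Then some trajectory of duration $\tau$ joins $a$ to $b$ with loss at most $C(\rho+1/\tau)^\kappa$.

Then there are $C,\gamma,k_0>0$ such that, for every $T$ and every optimal trajectory, there is a set $\Theta\subseteq[0,T]$ of at most $k_0$ points with
$$\operatorname{dist}\big(e(x^*(t)),N\big)\le C\big(1+\operatorname{dist}(t,\Theta)\big)^{-\gamma}\qquad\text{for all }t\in[0,T].$$
If $N$ is connected, one can take $\Theta=\{0,T\}$.

*Proof.* Write $z:=e(x^*)$ and let $\alpha$ be the exponent from Corollary 9. Decrease $\delta$ so that the closed $\delta$-neighborhoods of the finitely many components of $N$ are disjoint. If $N$ is connected, let $\Theta:=\{0,T\}$. Otherwise, let $\Theta$ also contain every integer $j$ such that $[j,j+1]\subseteq[0,T]$ and $\operatorname{dist}(z,N)>\delta$ somewhere on $[j,j+1]$. By (10) and the bound on the optimal loss, the number of these integers is bounded.

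Fix $t$ and set $r:=\operatorname{dist}(t,\Theta)$. It suffices to treat $r$ larger than a fixed constant. By (11), there are times
$$t_-\in[t-r+1,\,t-r/2],\qquad t_+\in[t+r/2,\,t+r-1]$$
with $\operatorname{dist}(z(t_\pm),N)\le\rho:=Cr^{-1/\alpha}\le\delta$. The points $z(t_\pm)$ are close to the same component. This is clear if $N$ is connected. Otherwise, it holds because the continuous curve $z$ stays within distance $\delta$ of $N$ on $[t-r+1,t+r-1]$.

Since $t_+-t_-\ge r$ and $x^*$ minimizes the loss between $t_-$ and $t_+$, assumption (A5) gives
$$\int_{t_-}^{t_+}D(x^*)\,\mathrm dt\le C(\rho+1/r)^\kappa\le Cr^{-\kappa/\alpha}.$$
Applying (10) on $[t,t+1]$ proves the claim with $\gamma=\kappa/\alpha^2$. ∎

The following sufficient condition for (A5) uses the idea of quasi-static deformation from [2]. It allows $\mathcal N$ to be singular and $D$ to vanish to any finite order.

**Lemma 19.** Let (A1) hold with real analytic data and invertible $E$. Suppose that there is a continuous map $\bar u\colon\mathcal N\to U^\circ$ such that each $(\bar x,\bar u(\bar x))$ is a steady state with controllable linearization. Then (A5) holds with $\kappa=1$.

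*Proof.* By the implicit function theorem and the compactness of $\mathcal N$, there are $\delta\in(0,1]$ and $C$ with the following property. Any two states within distance $\rho\le\delta$ of a point $\bar x\in\mathcal N$ can be joined in unit time by a trajectory that stays within distance $C\rho$ of $\bar x$. Since $D\ge0$ is smooth and $D(\bar x)=0$, the loss of this transfer is at most $C\rho^2$.

Use one such transfer from $a$ to the component, and one from the component to $b$. By Proposition 2(7), the two points of the component are joined within it by a path of bounded length. Divide this path into $k=\lfloor\tau\rfloor-2$ pieces of length at most $C/k$, where $\tau_0$ is so large that $C/k\le\delta$. Traverse each piece by a unit-time transfer, and rest at a steady state for the remaining time. The total loss is at most $C(\rho^2+k\cdot k^{-2})\le C(\rho+1/\tau)$. ∎

So far, Theorem 8 has been used with $q\ge0$. An integrand that changes sign gives bounds in the opposite direction.

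**Theorem 20 (obstruction to exponential turnpikes).** Let Assumption 13 hold. Let $V\in C^1(\mathbb R^n)$ be locally tame and nonincreasing along lossless arcs, and suppose that $V(e(x_{\mathrm f}))>V(e(x_0))$. Then there are $c,\kappa_1,\kappa_2>0$ with the following properties.

1. Every trajectory in $K$ from $x_0$ to $x_{\mathrm f}$ of duration $T\ge1$ satisfies $\mathcal L(x)\ge cT^{-\kappa_1}$.
2. Let $x^T$ be such trajectories for a sequence $T\to\infty$, with $\mathcal L(x^T)\to0$. Then there is no constant $C$ such that
$$\operatorname{dist}(x^T(t),\mathcal M)\le C\big(1+\min\{t,T-t\}\big)^{-\kappa_2}\qquad\text{for all }T\text{ and }t.\tag{16}$$

*Proof.* Let $q:=\dot V$ and $\Delta:=V(e(x_{\mathrm f}))-V(e(x_0))$. If $(v,s)\in\Gamma_q(z)$, then $s=\nabla V(z)^{\mathsf T}v$. Hence $q$ is positive along no lossless arc, and (5) gives $\Delta\le CT^{1-\gamma}\mathcal L(x)^\gamma$. This proves the first claim.

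By Proposition 2(4), we have $D(x)\le C\operatorname{dist}(x,\mathcal M)^b$ on $K$ for some $b>0$. Set $\kappa_2:=2/(b\gamma)$ and suppose that (16) holds. Divide $[0,T]$ into $\lceil T\rceil$ equal intervals. On the $j$-th interval, counted from the nearer end, the loss is at most $\min\{\mathcal L(x^T),Cj^{-2/\gamma}\}$. Summing (4) over these intervals yields
$$\Delta\le C\sum_{j\ge1}\min\{\mathcal L(x^T)^\gamma,j^{-2}\}.$$
The right-hand side tends to zero by dominated convergence, which contradicts $\Delta>0$. ∎

Under (A5), the optimal loss tends to zero whenever $e(x_0)$ and $e(x_{\mathrm f})$ lie in the same component of $N$. If all lossless arcs are constant, every linear function $V$ is admissible. In the situation of Lemma 19, with constant lossless arcs and (A4), optimal transfers between two distinct points of a component thus satisfy the polynomial estimate of Theorem 18. They satisfy no estimate of the form $\operatorname{dist}(x^*(t),\mathcal M)\le C(\mathrm e^{-\omega t}+\mathrm e^{-\omega(T-t)})$ with $\omega>0$.

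Finally, we drop (A2) and the boundedness of $U$. The estimate then involves the length of the trajectory. Let $\mathcal N_{\mathrm{ac}}$ be the closure of the union of all absolutely continuous curves in $K\cap\mathcal M$ with $E(x)\dot x\in F(x,U)$ almost everywhere.

**Theorem 21 (arbitrary leading matrix).** Let $E,J,R,\eta,B$ be locally tame, and let $U$ be closed, convex and tame. Then $\mathcal N_{\mathrm{ac}}$ is tame, and there are $C,\gamma>0$ such that every trajectory in $K$ with $T\ge1$ satisfies
$$\int_0^T\operatorname{dist}(x,\mathcal N_{\mathrm{ac}})\,\mathrm dt\le C\,\Sigma^{1-\gamma}\mathcal L(x)^\gamma,\qquad\Sigma:=\int_0^T\big(1+\|\dot x\|+\|u\|\big)\,\mathrm dt.$$

*Proof.* Tameness follows from Proposition 5 with $Z_0=K\cap\mathcal M$ and $\Lambda(x)=\{v\mid E(x)v\in F(x,U)\}$. Let $\mathcal C$ be the closure of the convex cone $\{(\tau,\tau u)\mid\tau\ge0,\ u\in U\}$. Let $W$ consist of all $(x,\tau,v,\mu)$ with $x\in K$, $(\tau,\mu)\in\mathcal C$ and
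$$\tau+\|v\|+\|\mu\|\le1,\qquad E(x)v=\tau(J(x)-R(x))\eta(x)+B(x)\mu.$$
We use Section 4 with $e=x$, $g=v$, the dissipation rate $\tau D(x)$, and $q=\tau\operatorname{dist}(x,\mathcal N_{\mathrm{ac}})$.

For fixed $x$, the points of $W$ with $\tau D(x)=0$ form a convex set, on which $(g,q)$ is linear. Hence $(v,s)\in\Gamma_q(x)$ with $s>0$ implies that $x\in(K\cap\mathcal M)\setminus\mathcal N_{\mathrm{ac}}$ and that $v$ is a positive multiple of an element of $\Lambda(x)$. By Proposition 5 and Remark 6, an arc in $K\cap\mathcal M$ with such velocities lies in $\mathcal N_{\mathrm{ac}}$. Thus $q$ is positive along no lossless arc.

Reparametrize a trajectory by $\zeta(t):=\int_0^t(1+\|\dot x\|+\|u\|)\,\mathrm dt'$. With $\tau=\mathrm dt/\mathrm d\zeta$, $v=\mathrm dx/\mathrm d\zeta$ and $\mu=\tau u$, it becomes a motion on $[0,\Sigma]$. For this motion, (5) is the claimed estimate. ∎

In particular, if the loss is bounded and $\Sigma=O(T)$, then the mean distance to $\mathcal N_{\mathrm{ac}}$ is $O(T^{-\gamma})$.

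## 6 Examples

In all examples, $E$ is the identity and $U=[-1,1]$. The first shows that the turnpike can be singular even when $\mathcal M$ is a subspace.

**Example 22.** A rigid body with a torque about its first axis and friction about its third axis is described by
$$\mathcal H=\tfrac12(2x_1^2+3x_2^2+4x_3^2),\quad\eta=\nabla\mathcal H,\quad J(x)\eta=x\times\eta,\quad R=\operatorname{diag}(0,0,\tfrac14),\quad B=(1,0,0)^{\mathsf T}.$$
The equations are
$$\dot x_1=x_2x_3+u,\qquad\dot x_2=-2x_1x_3,\qquad\dot x_3=x_1x_2-x_3,$$
and $D=4x_3^2$. The map $R^{1/2}\eta$ is linear, so the rank conditions of [9] hold, with $\mathcal M=\{x_3=0\}$. Let $K$ be a ball around the origin. The reduction (2) first gives the disk $K\cap\mathcal M$ and then
$$\mathcal N=\{x\in K\mid x_3=0,\ x_1x_2=0\}.$$
Every point of these two crossing segments is a steady state without dissipation. Resting there is optimal, so no smaller closed set is a turnpike for all boundary data.

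The storage function can be written down. With $\sigma:=x_1x_2$ and $C_0:=\max_{K\times U}|3\dot\sigma-\sigma|$, we have
$$\frac{\mathrm d}{\mathrm dt}(\sigma^3x_3)=\sigma^4+\sigma^2x_3(3\dot\sigma-\sigma)\ge\tfrac12\sigma^4-\tfrac12C_0^2x_3^2 .$$
For $\phi:=4C_0^{-2}\sigma^3x_3$, this gives $D+\dot\phi\ge2x_3^2+2C_0^{-2}\sigma^4$. Since $\operatorname{dist}(x,\mathcal N)^2\le x_3^2+|\sigma|$, Theorem 14 holds with $\alpha=8$.

The second example shows that the exponent must depend on the system, and that smoothness cannot replace tameness.

**Example 23.** Let $a$ be smooth, even and strictly increasing on $[0,\infty)$, with $a(0)=0$. The system
$$\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+a(x_3)x_3,\qquad\dot x_3=-a(x_3)x_2$$
is port-Hamiltonian with $\mathcal H=\frac12\|x\|^2$ and $R=\operatorname{diag}(1,1,0)$. Here $\mathcal M$ is the $x_3$-axis, and $\mathcal N=\{0\}$ when $K$ is the unit ball.

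Consider the trajectory from $(0,0,r)$ with $0<r\le1$ and $u=0$. It is optimal between its end points, because $x_1=0$ and the other components do not depend on the input. Its loss is at most $r^2/2$. From $\|x\|\le r$ we obtain $|x_2|\le a(r)r$ and $|\dot x_3|\le a(r)^2r$. Hence $x_3>r/2$ for $t<1/(2a(r)^2)$. For $a(r)=r^{2k}$, estimate (14) therefore requires $\alpha\ge4k+2$. For $a(r)=\exp(-1/r^2)$, it fails for every $\alpha$.

One could try to shrink $\mathcal N$ further, to the states from which a lossless motion can remain in $K$ forever. The last example shows that polynomial bounds, uniform in the end points, are then lost even for semialgebraic data.

**Example 24.** Write $r_+:=\max\{r,0\}$, and let $\dot\xi=f(\xi)$ with $\xi=(a,c_1,c_2,p,s)$ stand for
$$\dot a=0,\quad\dot c_1=-ac_2,\quad\dot c_2=ac_1,\quad\dot p=-p+(-c_1)_+^3,\quad\dot s=p\,(c_1-\tfrac12)_+^3 .$$
This is the restriction to $\xi_0=1$ of the pH system with state $(\xi_0,\xi)$ and
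$$\mathcal H=\tfrac12\xi_0^2,\qquad J=\begin{bmatrix}0&-f^{\mathsf T}\\ f&0\end{bmatrix},\qquad R=0,\qquad B=0.$$
Every trajectory is optimal and has zero loss. Let $K$ be given by $\xi_0=1$, $c_1^2+c_2^2=1$ and $a,p,s\in[0,1]$.

If $a>0$, then $p$ approaches a positive periodic solution, and $s\to\infty$. Trajectories that remain in $K$ forever therefore have $a=0$. Now take $a=r\in(0,1]$, let $p$ be the periodic solution, and let $s(0)=0$. Whenever $c_1>\frac12$, the forcing of $p$ has vanished for a time of at least $\pi/(6r)$. Thus $\dot s\le\exp(-\pi/(6r))$. This trajectory stays in $K$, at distance $r$ from $\{a=0\}$, for a time of at least $\exp(\pi/(6r))$.

## 7 Conclusion

We have extended the inequality of Łojasiewicz from points to the bounded trajectories of subanalytic differential-algebraic control systems. For pH systems satisfying (A1) and (A2), it gives a turnpike at the lossless set $\mathcal N$ for all trajectories that stay in a fixed compact set and have bounded loss. This set is found by a finite procedure, may be singular, and can have smaller dimension than the zero set of the dissipation rate. The system is strictly dissipative with respect to it, and the turnpike bounds are polynomial. With the controllability assumption (A5) they become pointwise, and Theorem 20 describes transfers for which they cannot be exponential.

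The exponents produced by our proofs are far from optimal, and it would be useful to determine the best ones for mechanical systems and circuits. It also remains to find out for which leading matrices the length $\Sigma$ in Theorem 21 can be replaced by $T$. The existence of optimal controls for nonlinear descriptor systems, raised in [9], is not settled here.
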